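# Sharp Conditions for Mind Change Speed-up in Learning from Positive Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber proved that an indexed family can be learnt from positive data with an arbitrarily slowly growing number of mind changes, provided that its equivalence problem is decidable and none of its languages properly contains another. We strengthen this theorem with respect to both conditions. First, we allow inclusions. Each language $L_i$ has a depth $d(i)$, which is a lower bound on the mind changes of every learner. Under an effectiveness condition that is trivial in their setting, a single learner needs at most $d(i)+h(i)$ mind changes, for any given unbounded non-decreasing recursive $h$. Second, we show that their theorem holds for all equivalence problems below a given r.e. degree if and only if that degree is array recursive. For automatic families and automatic learners on fat texts, speed-up turns out to be possible exactly when the depth is bounded.

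**Keywords:** Inductive inference, mind changes, speed-up, array recursive degrees, automatic learning.

## 1 Introduction

We work in Gold's model of learning in the limit from positive data [Gol67]. A learner reads a listing of an unknown language and outputs conjectures, which must converge to a grammar for that language. The target comes from an indexed family $\mathcal L=(L_i)_{i\in N}$, that is, a sequence of uniformly decidable languages. The cost of a learner $\mathbf M$ is measured by $\mathbf{F_M}(n)$, the largest number of mind changes it makes on $L_0,\dots,L_n$.

This measure is due to Bārzdiņš and Freivalds, who proved logarithmic upper and lower bounds for classes of functions (see [BF72, FBP91]). Bārzdiņš, Kinber and Podnieks [BKP74] showed that, for function classes with decidable equivalence problem, every learner can be improved by an arbitrary recursive amount. This property is called the *absolute speed-up theorem* (AST). For languages, the closest result is the main theorem of Jain and Kinber [JK13, Theorem 4]. It assumes that

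(A) equality of $L_i$ and $L_j$ is decidable, and

(B) $L_i\subseteq L_j$ implies $L_i=L_j$.

It provides a learner with $\mathbf{F_M}\le h$ for each unbounded non-decreasing recursive $h$. Jain and Kinber also showed that neither condition can simply be deleted. We ask how far the two conditions can be relaxed.

We first remove (B). Let $d(i)$ be the Cantor–Bendixson rank of the class of sublanguages of $L_i$ in $\mathcal L$. Condition (B) says that $d$ is identically zero. Assuming (A), and that the finite sets witnessing these ranks can be enumerated, we construct a learner that makes at most
$$d(i)+h(i)$$
mind changes on $L_i$, for all $i$ simultaneously (Theorem 6). No learner can go below $d(i)$ for even one $i$. Hence such a family satisfies AST if and only if $d$ is bounded (Corollary 7).

The link between this rank and mind changes comes from Luo and Schulte [LS06]. They characterized the classes that a possibly non-recursive learner can learn under one ordinal bound for the whole class. Lange and Zeugmann [LZ93] characterized effective learning under one constant bound. Our families need not admit a bound of either kind. The new step is a way of merging infinitely many learners at an arbitrarily small additive cost (Theorem 5).

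We then turn to (A). The conclusion $\mathbf{F_M}\le h$ of Jain and Kinber remains true when the equivalence problem merely has array recursive degree (Theorem 11). Below every other r.e. degree there is a family satisfying (B) for which every learner exceeds $\log n+\log\log n$ mind changes infinitely often (Theorem 13). The same dividing line occurs in Kummer's gap theorem for the Kolmogorov complexity of r.e. sets [Kum96].

Finally, we consider automatic learners. Jain and Kinber obtained speed-up on fat texts when each language is comparable with boundedly many others. They asked for wide natural classes on which speed-up is possible. On fat texts we characterize AST for all automatic families, and on ordinary texts for all families of bounded breadth (Theorem 16). When the depth is unbounded, the number of mind changes is at least logarithmic in the length of the index (Theorem 17). On ordinary texts, (A) and (B) alone do not give speed-up, even for automatically learnable families (Theorem 18).

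Target-dependent bounds have recently been studied for other resources, namely the number of examples needed for identification [MSVY26] and the number of mistakes in language generation [KPR26].

## 2 Preliminaries

We write $N$ for the natural numbers, $\langle\cdots\rangle$ for a recursive coding of tuples, and $\varphi_e$, $W_e$ for acceptable numberings of the partial recursive functions and the r.e. sets. Finite objects are identified with their codes. We put $\max\emptyset=0$, and $\log$ has base 2 unless another base is shown. An *order* is a recursive, non-decreasing, unbounded function from $N$ to $N$.

A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose *content*, the set of numbers occurring in it, is $L$. It is *fat* if each element of $L$ occurs infinitely often. Its initial segment of length $s$ is $T[s]$.

A *learner* is a total map from finite sequences to $N\cup\{?\}$ that never returns to ? after outputting a number. Learners are recursive unless stated otherwise. A learner *learns* a class if, on every text for a member $L$, its outputs converge to an index for $L$. In upper bounds, conjectures are indices of the given family $\mathcal L$. Lower bounds hold even when conjectures are $W$-indices.

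A learner *issues a conjecture* when it outputs a number different from its previous output. Every conjecture issued after the first is a *mind change*. Let $\mathrm{MC}_{\mathbf M}(\sigma)$ be the number of mind changes on a finite or infinite sequence $\sigma$, and let $\mathrm{MC}_{\mathbf M}(L)$ be its supremum over the texts for $L$. Every finite sequence of data from $L$ extends to a fat text for $L$. So the supremum over fat texts is the same, and
$$L'\subseteq L\ \Longrightarrow\ \mathrm{MC}_{\mathbf M}(L')\le \mathrm{MC}_{\mathbf M}(L).\tag{1}$$
We put $\mathbf{F_M}(n)=\max_{i\le n}\mathrm{MC}_{\mathbf M}(L_i)$.

**Definition 1** [BKP74, JK13] A learnable indexed family $\mathcal L$ *satisfies AST* if, for every recursive $r$ and every learner $\mathbf M$ for $\mathcal L$, there are a learner $\mathbf M'$ for $\mathcal L$ and a constant $c$ such that, for all $n$, $\mathbf F_{\mathbf M'}(n)$ is finite and $r(\mathbf F_{\mathbf M'}(n))\le\max\{\mathbf{F_M}(n),c\}$.

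Part (a) of the following proposition is essentially the argument of [JK13, Corollary 5].

**Proposition 2** *(a) Suppose that for every order $h$ some learner for $\mathcal L$ has $\mathbf{F_M}\le h+O(1)$. Then $\mathcal L$ satisfies AST.*

*(b) Suppose that some learner for $\mathcal L$ has $\mathbf{F_M}\le u$ with $u$ recursive. Suppose also that $b$ is an order and $\sup_n(\mathbf F_{\mathbf M'}(n)-b(n))=\infty$ for every learner $\mathbf M'$ for $\mathcal L$. Then AST fails.*

**Proof.** (a) Let $\mathbf M$ and $r$ be given. We may take $r$ strictly increasing. If $\mathbf{F_M}$ is bounded, let $\mathbf M'=\mathbf M$. Otherwise let $g(n)$ be the maximum of $\mathrm{MC}_{\mathbf M}(\sigma)$ over all $\sigma$ of length at most $n$ whose content lies in $L_i\cap[0,n]$ for some $i\le n$. Then $g$ is an order and $g\le\mathbf{F_M}$.

The function $h(n)=\max\{k:r(2k)\le g(n)\}$ is also an order. Choose $\mathbf M'$ with $\mathbf F_{\mathbf M'}\le h+c$. Then $r(\mathbf F_{\mathbf M'}(n))$ is at most $r(2c)$ if $h(n)\le c$, and at most $g(n)$ otherwise.

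(b) Let $r(k)=k+1+\max\{u(n):b(n)<k\}$, and suppose $\mathbf M'$ and $c$ are as in Definition 1. If $k=\mathbf F_{\mathbf M'}(n)>b(n)$, then $r(k)>\mathbf{F_M}(n)$, so $k\le r(k)\le c$. Thus $\mathbf F_{\mathbf M'}\le b+c$, a contradiction. ∎

A finite set $S$ *isolates* $L$ in a class $\mathcal C$ if $L$ is the one and only member of $\mathcal C$ that contains $S$.

**Definition 3** Let $\mathcal L=(L_i)_{i\in N}$ be an indexed family.

(a) Let $\mathcal D_i^0=\{L\in\mathcal L:L\subseteq L_i\}$. Let $\mathcal D_i^{k+1}$ consist of the members of $\mathcal D_i^k$ that no finite set isolates in $\mathcal D_i^k$. The *depth* of $L_i$ is $d(i)=\sup\{k:\mathcal D_i^k\ne\emptyset\}\in N\cup\{\infty\}$.

(b) $\mathcal L$ has *effective isolation* if there is an r.e. set $E$ of quadruples such that:

- if $(i,k,j,S)\in E$, then $S$ isolates $L_j$ in $\mathcal D_i^k$;
- if $L$ is isolated in $\mathcal D_i^k$, then some $(i,k,j,S)\in E$ has $L_j=L$.

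The isolated members of a finite class are its maximal members. So if $\mathcal D_i^0$ is finite, $d(i)$ is the largest number of proper inclusions in a chain of members of $\mathcal L$ ending at $L_i$. Under (B) we have $d\equiv0$, and $E=\{(i,0,i,\emptyset):i\in N\}$ witnesses effective isolation.

An r.e. set $A$ is *traceable* if there is a recursive $p$ such that every total $f\le_T A$ has a *trace of size $p$*. This is a uniformly r.e. sequence $(V_n)$ with $f(n)\in V_n$ and $\mathrm{card}(V_n)\le p(n)$ for all $n$. Ishmukhametov [Ish99] proved that an r.e. set is traceable if and only if its degree is array recursive in the sense of [DJS90]. Some non-zero r.e. degrees are array recursive, and some low r.e. degrees are not [DJS90].

We also use the Modulus Lemma (see [Soa87]). If $A$ is r.e. and $f\le_T A$, then there are a recursive approximation $(f_s)$ and a *modulus* $\mu\le_T A$ such that $f_s(n)=f(n)$ whenever $s\ge\mu(n)$.

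## 3 Mind Change Speed-up for Indexed Families

We start with the obstacle to speed-up. The argument is that of [LS06], applied to the sublanguages of $L_i$.

**Theorem 4** *If $\mathbf M$ learns $\mathcal L$, then $\mathrm{MC}_{\mathbf M}(L_i)\ge d(i)$ for all $i$. This holds even if $\mathbf M$ is not recursive and succeeds only on fat texts.*

**Proof.** We prove the following by induction on $k$. If $L\in\mathcal D_i^k$ and $\mathrm{content}(\sigma)\subseteq L$, then there are $\sigma\subseteq\tau_0\subseteq\dots\subseteq\tau_k$, with content in $L_i$, such that $\mathbf M(\tau_0)$ names $L$ and consecutive conjectures $\mathbf M(\tau_r)$ name different languages.

Extend $\sigma$ to a fat text for $L$, and take an initial segment $\tau_0\supseteq\sigma$ on which $\mathbf M$ names $L$. If $k>0$, then $\mathrm{content}(\tau_0)$ does not isolate $L$ in $\mathcal D_i^{k-1}$. So it lies in some $L'\in\mathcal D_i^{k-1}$ other than $L$. Apply the induction hypothesis to $L'$ and $\tau_0$. ∎

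The matching upper bound rests on a merging theorem. As in [BKP74, JK13], the learner postpones its mind changes, and it takes more indices into account after each one. Those learners wait until competing languages are refuted, which never happens for a superset of the target. Ours waits until the learners attached to the unrefuted languages agree. A mind change can then be charged to all of them at once.

**Theorem 5** *Suppose $\mathcal L$ has a decidable equivalence problem, $h$ is an order, and $(\mathbf M_i)_{i\in N}$ is a uniformly recursive sequence of learners such that $\mathbf M_i$ learns $\mathcal D_i^0$ using indices of $\mathcal L$.*

*Then one can effectively find a learner $\mathbf M$ for $\mathcal L$ such that*
$$\mathrm{MC}_{\mathbf M}(\sigma)\le \mathrm{MC}_{\mathbf M_i}(\sigma)+h(i)\tag{2}$$
*for every $i$ and every $\sigma$ with $\mathrm{content}(\sigma)\subseteq L_i$.*

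**Proof.** Replace each conjecture of $\mathbf M_i$ by the minimal index of the same language. This is effective and adds no mind changes.

On the empty sequence, $\mathbf M$ outputs ?. For non-empty $\sigma$, let $k$ be the number of conjectures that $\mathbf M$ has issued on proper initial segments of $\sigma$. Let $a\le|\sigma|$ be least with $\mathrm{content}(\sigma)\subseteq L_a$. If there is no such $a$, then $\mathbf M$ repeats its output. Otherwise it computes the finite set
$$P(\sigma)=\{a\}\cup\{i:h(i)\le k\text{ and }\mathrm{content}(\sigma)\subseteq L_i\}.$$
If all $\mathbf M_i(\sigma)$ with $i\in P(\sigma)$ are the same number, then $\mathbf M$ outputs that number. If not, it repeats its output.

For (2), it suffices to consider finite $\sigma$. Let $\mathrm{content}(\sigma)\subseteq L_i$, and suppose that $\mathbf M$ issues its conjectures at $\sigma_0\subset\dots\subset\sigma_m\subseteq\sigma$. At $\sigma_r$ the value of $k$ is $r$. Hence, for $h(i)\le r\le m$, we have $i\in P(\sigma_r)$ and so $\mathbf M_i(\sigma_r)=\mathbf M(\sigma_r)$. Consecutive values $\mathbf M(\sigma_r)$ differ. Therefore $\mathrm{MC}_{\mathbf M_i}(\sigma)\ge m-h(i)$, which is (2).

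Now let $T$ be a text for $L_j$. As $\mathbf M_j$ converges on $T$, (2) shows that $k$ is eventually constant. The value $a$ converges to the least index of a superset of $L_j$. Any fixed $i$ with $L_j\not\subseteq L_i$ is eventually excluded by the data. Thus $P(T[s])$ is eventually a fixed, finite, non-empty set of indices $i$ with $L_j\in\mathcal D_i^0$. Each of the corresponding learners converges to the minimal index of $L_j$, and therefore so does $\mathbf M$. ∎

We now state the main result.

**Theorem 6** *Suppose $\mathcal L$ has a decidable equivalence problem and effective isolation, and all $d(i)$ are finite. Then, for every order $h$, there is a learner $\mathbf M$ for $\mathcal L$ such that*
$$d(i)\le \mathrm{MC}_{\mathbf M}(L_i)\le d(i)+h(i)\quad\text{for all }i.$$
*Without the two effectiveness assumptions, the same holds for a possibly non-recursive $\mathbf M$.*

**Proof.** By Theorems 4 and 5, it suffices to find, uniformly in $i$, a learner $\mathbf M_i$ for $\mathcal D_i^0$ with at most $d(i)$ mind changes. We use an effective version of the learner of [LS06].

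Say that $(i,k,j,S)\in E$ *applies* to $\sigma$ if $S\subseteq\mathrm{content}(\sigma)\subseteq L_j$. Suppose that $(i,k,j,S)$ applies to $\sigma$, that $(i,k',j',S')$ applies to some $\tau\supseteq\sigma$, and that $L_{j'}\ne L_j$. Then $S\subseteq L_{j'}$, so $L_{j'}\notin\mathcal D_i^k$. Since $L_{j'}\in\mathcal D_i^{k'}$, we get
$$k'<k.\tag{3}$$
In particular, by symmetry, all quadruples with first entry $i$ that apply to the same $\sigma$ name the same language.

On input $\sigma$, the learner $\mathbf M_i$ enumerates $E$ for $|\sigma|$ steps. If it finds a quadruple $(i,k,j,S)$ that applies, it outputs the minimal index of $L_j$. Otherwise it repeats its output, which is initially ?. By (3), each mind change lowers $k$, so there are at most $d(i)$ mind changes.

As $d(i)$ is finite, each $L\in\mathcal D_i^0$ is isolated in some $\mathcal D_i^k$. A quadruple witnessing this applies to all long initial segments of any text for $L$. Hence $\mathbf M_i$ learns $L$.

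For the last assertion, use oracles for the equivalence problem and for the set of all correct quadruples. ∎

**Corollary 7** *An indexed family with decidable equivalence problem and effective isolation satisfies AST if and only if $d$ is bounded by a constant.*

**Proof.** If $d$ is bounded, apply Theorem 6 and Proposition 2(a). If some $d(i)$ is infinite, then by Theorem 4 no learner has finite-valued $\mathbf{F_M}$.

In the remaining case, $D(n)=\max_{i\le n}d(i)$ is finite-valued and unbounded. Let $g(n)$ be the largest $k$ such that some $(i,k,j,S)$ with $i\le n$ enters $E$ within $n$ steps. Then $g$ is an order and $g\le D$. Theorem 6 gives a learner with $\mathbf{F_M}\le2D$, whereas every learner has $\mathbf F_{\mathbf M'}\ge D$. So AST fails for $r(x)=3x$. ∎

Without effective isolation, Theorem 5 still characterizes the uniform version of speed-up, including its additive constant.

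**Corollary 8** *Suppose $\mathcal L$ has a decidable equivalence problem and $c\in N$. For learners using indices of $\mathcal L$, the following are equivalent.*

*(a) From a program for an order $h$ one can compute a learner for $\mathcal L$ with $\mathbf{F_M}\le c+h$.*

*(b) From $i$ one can compute a learner that learns $\mathcal D_i^0$ with at most $c$ mind changes.*

**Proof.** Theorem 5 shows that (b) implies (a). For the converse, take $h(n)=\max\{0,n-i\}$ and use (1). ∎

**Remark 9** The main theorem of [JK13] is the case $d\equiv0$ of Theorem 6.

The term $h(i)$ cannot be replaced by a constant. The graphs of the $\{0,1\}$-valued functions of finite support have depth 0, but none is isolated in this class. So the argument of Theorem 4 forces arbitrarily many mind changes.

Effective isolation cannot be omitted either. By [JK13, Theorem 9], there are one-to-one families with $d\le1$ on which every learner has $\mathbf{F_M}(2i)\ge g(2i)$, for any prescribed increasing recursive $g$.

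We next weaken the decidability assumption. We need a standard property of traceable sets, and include its proof.

**Proposition 10** *If $A$ is r.e. and traceable, then every total $f\le_T A$ has a recursive approximation that changes at most $k$ times at argument $k$.*

**Proof.** Let $(f_s)$ and $\mu$ be given by the Modulus Lemma. We may take the bound $p$ in the definition of traceability to be strictly increasing. Let $(V_n)$ be a trace of size $p$ for $n\mapsto\max\{\mu(k):k<p(n+1)\}$.

For $p(n)\le k<p(n+1)$, guess at stage $s$ that $f(k)=f_t(k)$, where $t$ is the maximum of the numbers enumerated into $V_n$ so far. The guess changes at most $p(n)\le k$ times. Its final value is correct because $\max V_n\ge\mu(k)$. The finitely many values at $k<p(0)$ are built into the program. ∎

Let $\mathrm{sub}(i)$ be the set of minimal indices of the members of $\mathcal D_i^0$. Under (B), its only element is the minimal index of $L_i$, so it can be computed from the equivalence problem. The next theorem therefore relaxes (A) and (B) together. Its learner works in phases, each of which needs only one finite piece of information from the oracle.

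**Theorem 11** *Suppose that every $\mathcal D_i^0$ is finite and that $d(i)\le c$ for all $i$. Suppose that a canonical index of $\mathrm{sub}(i)$ can be computed from $i$ relative to a traceable r.e. set $A$.*

*Then, for every order $h$, there is a recursive learner $\mathbf M$ for $\mathcal L$ with $\mathbf{F_M}(n)\le c+h(n)$ for all $n$.*

**Proof.** A *table* is a map $\theta$ from a finite set of indices to $\{0,\dots,c\}$. It *selects* $j$ on $\sigma$ if $j$ is the unique index minimizing $\theta$ on
$$\{j'\in\mathrm{dom}(\theta):\mathrm{content}(\sigma)\subseteq L_{j'}\}.$$
If $\theta$ selects $j$ on $\sigma$ and selects $j'\ne j$ on an extension of $\sigma$, then $\theta(j')>\theta(j)$. So along a text, the index selected by any fixed table changes at most $c$ times.

Put
$$u(k)=(c+1)\sum_{r\le k}(r+1),\qquad n_k=\min\{n:h(n)\ge u(k+1)\}.$$
The sequence $(n_k)$ is recursive, non-decreasing and unbounded. Let $\theta_k$ be the restriction of $d$ to $\bigcup_{i<n_k}\mathrm{sub}(i)$. The function sub determines all inclusions, and hence the depths, so $k\mapsto\theta_k$ is recursive in $A$. By Proposition 10 it has a recursive approximation by tables $\theta_{k,s}$ with at most $k$ changes at $k$.

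The *phase* of $\sigma$ is the least $k\le|\sigma|$, if any, such that $\mathrm{content}(\sigma)\subseteq L_i$ for some $i<n_k$. Along a text, the phase never decreases. If $\sigma$ has phase $k$ and $\theta_{k,|\sigma|}$ selects an index on $\sigma$, then $\mathbf M$ outputs that index. Otherwise it repeats its output, which is initially ?. In phase $k$ it therefore issues at most $(c+1)(k+1)$ conjectures.

Consider a text for $L_i$, and let $k$ be least with $i<n_k$. No phase exceeds $k$, so at most $u(k)$ conjectures are issued. If $k=0$, there are at most $u(0)-1=c$ mind changes. If $k>0$, then $i\ge n_{k-1}$, and so $u(k)\le h(i)$. This proves the bound.

The phase converges to some $k'$. Only finitely many indices lie below $n_{k'}$, so $L_i\subseteq L_{i'}$ for some $i'<n_{k'}$. Hence the minimal index $j$ of $L_i$ is in the domain of $\theta_{k'}$. Eventually the approximation equals $\theta_{k'}$, and the only other unrefuted indices in its domain name proper supersets of $L_i$. These have greater depth. From then on $j$ is selected. ∎

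For the converse we use splitting trees, as in the logarithmic lower bounds of [FBP91, JK13]. To control the degree of the equivalence problem, we let each split wait for a permission from $A$, in the manner of [DJS90].

A *code* is a finite, non-empty, prefix-free set $C\subseteq\{1,2\}^*$ such that, whenever $u$ is a proper prefix of a word in $C$, both $u1$ and $u2$ are prefixes of words in $C$. Let $\ell(C)$ be the greatest length of a word in $C$.

Fix an r.e. set $A$ and a total $f\le_T A$, with $(f_s)$ and $\mu$ as in the Modulus Lemma. For $z=\langle C,e,y\rangle$, where $C$ is a code, put $t_0^z=z$. Continue as follows for as long as the required numbers exist:

- $r_k^z$ is the least $t>t_k^z$ such that $\varphi_e(t_k^z)$ halts within $t$ steps with a value below $t$;
- $t_{k+1}^z$ is the least $t\ge r_k^z$ with $f_{t+1}(y)\ne f_t(y)$.

The relation $t=t_k^z$ is decidable, and $t_k^z<\mu(y)$ for $k\ge1$. Moreover,
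$$\text{if $\varphi_e$ is total and $t_k^z$ is the last defined term, then } f_{r_k^z}(y)=f(y).\tag{4}$$
We say that $z$ *succeeds* if $t^z_{\ell(C)}$ is defined.

For $w=w_1\cdots w_m\in C$, let $g_{z,w}(t_k^z)=w_k$ whenever $1\le k\le m$ and $t_k^z$ is defined. Let $g_{z,w}$ be 0 elsewhere, and put
$$G_{z,w}=\{\langle z,x,g_{z,w}(x)\rangle:x\in N\}.$$
These languages are uniformly recursive, and any two are equal or incomparable. Two of them are equal exactly when they have the same $z$ and their functions agree below $\mu(y)$. So equality is recursive in $A$.

**Proposition 12** *Let $Z$ be a recursive set of such triples, and suppose $\mathbf M$ learns all $G_{z,w}$ with $z\in Z$. Then there is an $e$, with $\varphi_e$ total, such that for every successful $z=\langle C,e,y\rangle\in Z$ some $w\in C$ has $\mathrm{MC}_{\mathbf M}(G_{z,w})\ge|w|$.*

**Proof.** Let $T_{z,w}(x)=\langle z,x,g_{z,w}(x)\rangle$. Let $\psi_p(z,x)$ be the first $a$, if any, such that $\langle z,x,a\rangle$ is enumerated into $W_p$.

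Define $v(t)$ as the least $s>t$ with the following property. For every $z\in Z$ with $z\le t$ and every word $w$ in its code, $p=\mathbf M(T_{z,w}[s])$ is a number, and $\psi_p(z,t)$ converges to $g_{z,w}(t)$ within $s$ steps. Only finitely many languages are involved and $\mathbf M$ learns them all, so every large $s$ has this property. Thus $v$ is total and recursive. Let $\varphi_e=v$.

Suppose $z=\langle C,e,y\rangle\in Z$ succeeds, and write $t_k=t_k^z$. Then $z\le t_k<v(t_k)$ for $k\le\ell(C)$, and $v(t_k)<t_{k+1}$ for $k<\ell(C)$. So if $u$ is a prefix of length $k$ of a word in $C$, the sequence $\sigma_u=T_{z,w}[v(t_k)]$ is the same for all $w\in C$ extending $u$. Its conjecture $p_u=\mathbf M(\sigma_u)$ is a number.

If $u\notin C$, then for $a=1,2$ we have $\sigma_u\subset\sigma_{ua}$ and $\psi_{p_{ua}}(z,t_{k+1})=a$. Hence $p_{u1}\ne p_{u2}$, and one of the two differs from $p_u$. Start at the empty word and always move to such an extension. This leads to a word $w\in C$ with $\mathrm{MC}_{\mathbf M}(\sigma_w)\ge|w|$. ∎

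Part (a) of the next theorem shows that traceability is the exact threshold in Theorem 11. Part (b) shows that Theorem 6, which allows infinitely many sublanguages, tolerates no non-recursive r.e. oracle for the equivalence problem.

**Theorem 13** *Let $A$ be r.e., and let $b$ be an order with $\sum_n2^{-b(n)}=\infty$; for example, $b(n)=\lfloor\log n+\log\log n\rfloor$ for $n\ge2$. Call an indexed family* hard *if it is learnable, its equivalence problem is recursive in $A$, it fails AST, and each of its learners has $\sup_n(\mathbf{F_M}(n)-b(n))=\infty$.*

*(a) If $A$ is not traceable, there is a hard family satisfying (B).*

*(b) If $A$ is not recursive, there is a hard family with effective isolation and $d\le1$.*

**Proof.** As $b$ is non-decreasing, $\sum_i2^{-b(2i)}$ diverges. The partial sums of a divergent series of non-increasing terms of the form $2^{-m}$, $m\in N$, take the value 1 exactly. So we can effectively partition $N$ into finite intervals $B_{e,n}$, for $e\le n$, with
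$$\sum_{i\in B_{e,n}}2^{-b(2i)-n}=1.$$
By Kraft's theorem there are distinct words $w^{(i)}$ of length $b(2i)+n$ such that $C_{e,n}=\{w^{(i)}:i\in B_{e,n}\}$ is prefix-free. They can be found by finite search. As the sum is 1, $C_{e,n}$ is a code.

(a) Let $q(n)=1+\max_{e\le n}\ell(C_{e,n})$. Choose $f\le_T A$ with no trace of size $q$. Let $Z$ consist of the triples $z_{e,n}=\langle C_{e,n},e,n\rangle$, and put $L_i=G_{z_{e,n},w^{(i)}}$ for $i\in B_{e,n}$. This family satisfies (B), and its equivalence problem is recursive in $A$.

Given a learner $\mathbf M$, take $e$ from Proposition 12. Suppose that $z_{e,n}$ succeeds for only finitely many $n$. For $n\ge e$ and $z=z_{e,n}$, let
$$V_n=\{f_{r_k^z}(n):k<\ell(C_{e,n})\text{ and }t_k^z\text{ is defined}\}.$$
These sets are uniformly r.e., and by (4) almost all of them contain $f(n)$. Using $\{f(n)\}$ for the remaining $n$ gives a trace of size $q$, a contradiction. So, for infinitely many $n$, some $i\in B_{e,n}$ has $\mathbf{F_M}(i)\ge b(2i)+n\ge b(i)+n$.

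(b) Let $f(y)$ be the canonical index of $A\cap[0,y]$. Let $Z$ consist of all $\langle C_{e,n},e,y\rangle$ with $e\le n$ and $y\in N$. It is recursive because $n\le\ell(C_{e,n})$. For $i\in B_{e,n}$, put
$$L_{2\langle i,y\rangle+1}=G_{\langle C_{e,n},e,y\rangle,\,w^{(i)}},\qquad L_{2i}=\{\langle i,0,3\rangle\}\cup\bigcup_yL_{2\langle i,y\rangle+1}.$$
This is an indexed family. The marker $\langle i,0,3\rangle$ belongs only to $L_{2i}$, so equivalence is again recursive in $A$.

Languages with odd index have no proper sublanguages in the family. The proper sublanguages of $L_{2i}$ are the pairwise disjoint sets $L_{2\langle i,y\rangle+1}$. The marker isolates $L_{2i}$ in $\mathcal D_{2i}^0$. The proper sublanguages form $\mathcal D_{2i}^1$, where each is isolated by any one of its elements. Thus $d\le1$ and isolation is effective.

Given a learner $\mathbf M$, take $e$ from Proposition 12 and fix $n\ge e$. Suppose that no $z=\langle C_{e,n},e,y\rangle$ succeeds. Let $k<\ell(C_{e,n})$ be greatest such that $t_k^z$ is defined for infinitely many $y$. These $y$ form an infinite r.e. set, and by (4) almost all of them satisfy $f_{r_k^z}(y)=f(y)$. This computes arbitrarily long initial segments of $A$, a contradiction. So some such $z$ succeeds. By (1), some $i\in B_{e,n}$ has $\mathbf{F_M}(2i)\ge b(2i)+n$.

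It remains to check, in both cases, that the family is learnable and fails AST. Once the data are non-empty, conjecture the least index $j\le|\sigma|$ of a language of the form $G_{z,w}$ containing them, and repeat the output if there is none. In case (b), switch permanently to $2i$ on seeing $\langle i,0,3\rangle$. This learns the family. The first datum other than a marker determines $z$, so there are at most $\mathrm{card}(C_{e,n})$ mind changes on a language built from $C_{e,n}$. Proposition 2(b) now applies. ∎

Theorem 11 with $c=0$, Proposition 2(a) and Theorem 13(a) give the exact replacement for condition (A).

**Corollary 14** *Let $A$ be r.e. Then $A$ has array recursive degree if and only if AST holds for every indexed family that satisfies (B) and has an equivalence problem recursive in $A$.*

## 4 Automatic Families and Learners

Languages now consist of strings over a finite alphabet, and $<_{ll}$ is the length-lexicographic order. A relation on strings is *automatic* if a finite automaton recognizes it when reading its arguments in parallel, with shorter arguments padded by $\diamond$. A function is automatic if its graph is. Relations that are first-order definable from automatic relations are automatic, and automata for them can be found effectively [KN95].

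A family $(L_\alpha)_{\alpha\in I}$ is *automatic* if $I$ is regular and the relation $x\in L_\alpha$ is automatic. We take $I$ infinite. Listing $I$ in the order $<_{ll}$ gives an indexed family, and we write $d(\alpha)$ and $\mathcal D_\alpha^k$ accordingly. The value $\mathbf{F_M}(w)$ is the maximum of $\mathrm{MC}_{\mathbf M}(L_\alpha)$ over $\alpha\le_{ll}w$. An *automatic learner* [JLS10] computes its new memory and conjecture from its old memory and the current datum by an automatic function.

Every automatic family has a decidable equivalence problem and effective isolation. To see the latter, let $L[m]$ be the set of strings in $L$ of length at most $m$. If some finite set isolates $L$, then so does $L[m]$ for all large $m$. The relation "$L_\beta[m]$ isolates $L_\beta$ in $\mathcal D_\alpha^k$" on $(\alpha,\beta,0^m)$ has a first-order definition computable from $k$. So it is decidable, uniformly in $k$.

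A family has *bounded breadth* if there is a constant $c$ with the following property. Among any $c+1$ distinct strings from one of its languages, one string belongs to every language of the family that contains the other $c$. Examples are families of intervals in a linear order, families of products of a fixed number of intervals, and families of sets of bounded size.

Jain, Luo and Stephan [JLS10] showed that every learnable automatic family has an automatic learner on fat texts; see also [HJS+17]. We need a version that preserves mind changes. Storing part of the target by means of an index follows the approach of that work. Running a Turing machine in the memory is taken from [JK13].

**Proposition 15** *Suppose $\mathbf M$ learns an automatic family $\mathcal L$ using its indices. Then some automatic learner $\mathbf Q$ learns $\mathcal L$ from fat texts, with at most $\mathrm{MC}_{\mathbf M}(L)$ mind changes on each $L\in\mathcal L$. If $\mathcal L$ has bounded breadth, the same holds for arbitrary texts.*

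**Proof.** We first describe an automatically updated register $q$ that names a set $P_q$, decidable uniformly in $q$. On each admissible text for $L\in\mathcal L$, it will have this property:

($*$) $P_q\subseteq L$ at all times, and each $x\in L$ lies in $P_q$ from some time on.

For fat texts, $q$ is initially blank, with $P_q=\emptyset$. Later it is a pair $(\alpha,x)$, with $P_q=\{y\in L_\alpha:y\le_{ll}x\}$. On a string $w\notin P_q$, replace $q$ by $(\beta,w)$, where $\beta\in I$ is least such that
$$P_{(\beta,w)}=\{y\in P_q:y<_{ll}w\}\cup\{w\}.$$
If there is no such $\beta$, and in all other cases, keep $q$. This update is first-order definable, and only observed strings enter $P_q$.

Let $x\in L$, and assume inductively that all smaller elements of $L$ are permanently in $P_q$. At the next occurrence of $x$, either $x\in P_q$ already, or any index of $L$ satisfies the displayed equation and $x$ enters. After that, only a datum $w<_{ll}x$ outside $P_q$ could remove $x$, and no such datum occurs. This proves ($*$).

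For bounded breadth, $q$ is a set of at most $c$ observed strings, and $P_q$ is the intersection of all members of $\mathcal L$ containing $q$. Add each string read to $q$. If this gives $c+1$ strings, delete the least one that belongs to every member containing the others. (If there is none, the input is not from a member of $\mathcal L$, and $q$ is kept.) This update is first-order definable. The members containing $q$ are exactly those containing all data seen, so ($*$) holds.

Besides $q$, the memory of $\mathbf Q$ holds its conjecture and a configuration of a Turing machine. With each datum, $\mathbf Q$ updates $q$ and performs one step of the machine. Copying $q$ to a track of the tape, or copying a track to the conjecture, counts as one step. All these operations are automatic.

The machine keeps a sequence $\tau$, initially empty. In round $r$ it copies $q$, and appends to $\tau$ the strings of $P_q$ of length at most $r$, followed by $\#$. It then computes $\mathbf M(\tau)$ and makes this the conjecture. By ($*$), the successive values of $\tau$ are initial segments of a text for $L$. Apart from repetitions, the conjectures of $\mathbf Q$ form a subsequence of those of $\mathbf M$ on this text, with the same limit. ∎

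## 5 Mind Change Speed-up for Automatic Learners

We can now characterize speed-up on fat texts with no side condition on the family.

**Theorem 16** *Let $\mathcal L$ be an automatic family. Consider automatic learners on fat texts or, if $\mathcal L$ has bounded breadth, on arbitrary texts.*

*(a) If all depths are finite and $h$ is an order, then some such learner learns each $L_\alpha$ with at most $d(\alpha)+h(|\alpha|)$ mind changes.*

*(b) AST holds for these learners if and only if $d$ is bounded by a constant.*

**Proof.** Let $\alpha_i$ be the $i$-th index. Then $i\mapsto h(|\alpha_i|)$ is an order, so (a) follows from Theorem 6 and Proposition 15.

For (b), repeat the proofs of Proposition 2(a) and Corollary 7. Every learner supplied there by Theorem 6 can be made automatic by Proposition 15, and Theorem 4 holds for fat texts. ∎

In [JK13, Theorem 16], each language is assumed to be comparable with at most $c$ languages of the family. This implies $d\le c-1$, so that result is a special case.

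The next theorem shows that unbounded depth cannot grow arbitrarily slowly in an automatic family. The reason is that removing the isolated languages enlarges a nondeterministic automaton by only a constant factor.

**Theorem 17** *(a) Suppose the depth of an automatic family is not bounded by a constant. Then there is a $K\ge2$ such that every learner for the family, even on fat texts, has $\mathbf{F_M}(w)\ge\log_K|w|-2$ for all non-empty $w$.*

*(b) Some automatic family has unbounded depth and satisfies $d(\alpha)\le\log|\alpha|$ for all $\alpha$.*

**Proof.** (a) Let $X_k=\{(\alpha,\beta)\in I^2:L_\beta\in\mathcal D_\alpha^k\}$. For $\alpha,\beta\in I$, put $(\alpha,\beta,0^m)$ into $Y_k$ if some $\gamma$ satisfies $(\alpha,\gamma)\in X_k$ and $L_\beta[m]\subseteq L_\gamma\ne L_\beta$. Then
$$(\alpha,\beta)\in X_{k+1}\iff(\alpha,\beta,0^m)\in Y_k\text{ for infinitely many }m.$$
The forward direction is immediate. Conversely, the right side implies that $L_\beta\subseteq L_\alpha$, and that no finite set isolates $L_\beta$ in any $\mathcal D_\alpha^j$ with $j\le k$. Hence $L_\beta\in\mathcal D_\alpha^{k+1}$.

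The condition $L_\beta[m]\subseteq L_\gamma\ne L_\beta$ is a fixed automatic relation. If $X_k$ has a nondeterministic automaton with $s$ states, then product and projection give one for $Y_k$ with at most $Ks$ states, where $K$ does not depend on $k$.

The same states suffice for $X_{k+1}$. Supply the letter 0 on the third track while reading $(\alpha,\beta)$. Declare a state accepting if the old automaton accepts $(\diamond,\diamond,0)^r$ from it for infinitely many $r$. As there are finitely many states, this recognizes $X_{k+1}$.

After enlarging $K$ to cover $X_0$, each $X_k$ has an automaton with at most $K^{k+1}$ states. By assumption $X_k\ne\emptyset$. A shortest accepted input gives an $\alpha$ with $|\alpha|<K^{k+1}$ and $d(\alpha)\ge k$. For $|w|\ge K$, take $k=\lfloor\log_K|w|\rfloor-1$ and apply Theorem 4. For shorter $w$ the bound is trivial.

(b) Let $I$ be the set of binary strings with at least two 1s. Write $\alpha\prec\beta$ if:

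- $|\alpha|=|\beta|$, and $\beta$ has a 1 wherever $\alpha$ does;
- between any two 1s of $\alpha$ there is a position where $\alpha$ has 0 and $\beta$ has 1.

This is an automatic strict partial order. Let $L_\beta=\{\alpha\in I:\alpha\preceq\beta\}$. These languages are finite, and inclusion among them coincides with $\preceq$.

If $\alpha$ has $k+1$ ones and $\alpha\prec\beta$, then $\beta$ has at least $2k+1$ ones. So a chain of $m$ steps requires strings of length at least $2^m+1$. At that length, such a chain is obtained by starting with 1s at both ends and repeatedly bisecting all gaps. ∎

Finally, we show that some restriction is needed on ordinary texts, even at depth 0. In the following family, one half of each language makes the languages incomparable, but an automatic learner cannot remember that half. The other halves form a long chain.

**Theorem 18** *For $n\ge1$ and $\alpha\in\{0,1\}^n$, let*
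$$L_\alpha=\{0x:x\in\{0,1\}^n,\ x\ne\alpha\}\cup\{1x:x\in\{0,1\}^n,\ x\le_{ll}\alpha\}.$$

*(a) This automatic family satisfies (A) and (B). On arbitrary texts, it has a recursive learner with no mind changes, and an automatic learner with $\mathbf{F_Q}(1^n)<2^n$.*

*(b) Every automatic learner for it on arbitrary texts has $\mathbf{F_Q}(1^n)=\Omega(2^n)$. Hence AST fails for these learners.*

**Proof.** (a) Languages whose indices have different lengths are non-empty and disjoint. For distinct $\alpha,\beta$ of equal length, $0\beta\in L_\alpha\setminus L_\beta$. This gives (A) and (B).

A recursive learner waits for $2^n-1$ distinct strings beginning with 0, and these determine $\alpha$. An automatic learner stores and conjectures the largest $x$ for which it has seen $1x$.

(b) Let $\mathbf Q$ be an automatic learner for the family. By pumping, the value of an automatic function is at most a constant longer than its longest argument. So there is an integer $K\ge2$ such that at most $K^t$ memories can occur after $t>n$ data of length $n+1$.

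Let $n$ be large, and put $\nu=2^n$ and $t=\lfloor\nu/(2K)\rfloor$. For each $t$-element set $X\subseteq\{0,1\}^n$, present the strings $0x$, $x\in X$, in increasing order. There are $\binom{\nu}{t}\ge(2K)^t$ such sets. So some collection $\mathcal X$ of at least $2^t\ge2^{\nu/(4K)}$ of them leads to the same memory.

The Sauer–Shelah lemma [Sau72] says that, if a collection of subsets of a $\nu$-element set has more than $\sum_{j\le m}\binom{\nu}{j}$ members, then it shatters a set of $m+1$ elements. Fix $\delta\in(0,1/2)$ whose binary entropy $H(\delta)$ is less than $1/(4K)$. Then
$$\sum_{j\le\delta\nu}\binom{\nu}{j}\le2^{H(\delta)\nu}<\mathrm{card}(\mathcal X).$$
So there is a set $D=\{\alpha_1<_{ll}\dots<_{ll}\alpha_m\}$, with $m>\delta\nu$, each of whose subsets equals $X\cap D$ for some $X\in\mathcal X$.

Choose $X_j\in\mathcal X$ with $X_j\cap D=D\setminus\{\alpha_j\}$. Let $\sigma_j$ be the presentation of $X_j$, followed by one fixed listing of $\{0x:x\in\{0,1\}^n\setminus D\}$. Then $\mathrm{content}(\sigma_j)=\{0x:x\in\{0,1\}^n,\ x\ne\alpha_j\}$, and all the $\sigma_j$ lead to the same memory $q$.

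We now build non-empty sequences $\tau_1\subseteq\dots\subseteq\tau_m$ such that $\mathbf Q$, started with memory $q$, names $L_{\alpha_j}$ after reading $\tau_j$. Let $\tau_0$ be empty. To obtain $\tau_j$, append to $\tau_{j-1}$ all strings $1x$ with $|x|=n$ and $x\le_{ll}\alpha_j$, and then sufficiently many pauses. This is possible because $\sigma_j$, followed by these data and infinitely many pauses, is a text for $L_{\alpha_j}$.

The sequence $\sigma_m\tau_m$ has content $L_{\alpha_m}$, and $\mathbf Q$ makes at least $m-1>\delta2^n-1$ mind changes on it. Together with (a), this refutes AST for $r(x)=x^2$. ∎

## 6 Conclusion

The speed-up theorem of Jain and Kinber is the depth-zero case of a general bound. For families with decidable equivalence and effective isolation, the depth gives the optimal number of mind changes on every language, up to an arbitrarily slowly growing term. For incomparable languages, decidability of equivalence can be weakened to array recursiveness, and to no larger class of r.e. degrees. For automatic learners on fat texts, either arbitrary speed-up is possible, or the number of mind changes is at least logarithmic in the length of the index.

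We have not characterized AST for individual indexed families without effectiveness assumptions, or for automatic learners on ordinary texts beyond bounded breadth. Theorems 13 and 18 show that depth alone settles neither case. We also do not know whether boundedness of the depth is decidable for automatic families.
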